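\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Pseudo-scheduling: Short Proofs of the Linear Color Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A pseudo-schedule colors the nodes of a broadcast network so that any node
  can reach any other along a collision-free path. Joseph and DiPippo proved
  that a connected graph of maximum degree $\Delta \geq 1$ has one with at
  most $2\Delta$ colors, carried by a breadth-first tree with any chosen root.
  We prove this without case analysis, from one observation about the order of
  a closed neighborhood. For a prescribed spanning tree, we replace their
  decentralized $d$-band algorithm by a four-step algorithm that needs no
  cycle detection. Given ordered identifiers and reliable messages between
  known neighbors, it uses at most $4\Delta-1$ colors and never exceeds the
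  bound stated for the $d$-band algorithm. For prescribed trees the factor
  $4$ is best possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A node in a radio network receives a transmission only if the sender has its
timeslot to itself among the receiver and the receiver's neighbors. If
timeslots are viewed as colors, protecting every link in this way amounts to
distance-2 coloring, which can take a number of colors quadratic in the
maximum degree $\Delta$.

Joseph and DiPippo~\cite{jd} showed that linearly many colors are enough if
only the links of a spanning tree are protected. Their main theorem
\cite[Theorem~1]{jd} says that the centralized \emph{twice-degree algorithm},
which uses at most $2\Delta$ colors, protects a breadth-first tree in both
directions. For a tree fixed in advance they give the decentralized
\emph{$d$-band algorithm}, with a stated bound of $2d(\Delta-1)$ colors, where
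the admissible values of $d$ depend on the tree. (Theorem numbers refer to the
arXiv version of~\cite{jd}.)

We obtain both guarantees by shorter arguments. The original proof of the main
theorem takes the two directions of a tree edge separately and works through
seven cases, according to the depth and parentage of the interfering vertex.
We look instead at a single receiver. Breadth-first search lists its closed
neighborhood with \emph{the parent first and the children last}, and this
settles all its incoming tree links at once, with no reference to depth.

For the decentralized guarantee we change the algorithm. A double count takes
the place of the bands and of the mechanism for breaking dependency cycles,
and gives $4\Delta-1$ colors for every spanning tree. We do not reprove the
statements of~\cite{jd} about the $d$-band code itself. In fact, the example
showing that our factor $4$ is optimal also shows that those statements cannot
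all hold as written.

After the definitions, \S\ref{sec:related} reviews earlier work. The main
theorem is proved in \S\ref{sec:2delta}, the decentralized algorithm is
treated in \S\ref{sec:rank}, and \S\ref{sec:conc} sums up.

\subsection{Definitions}
\label{sec:def}

Throughout, $G$ is a finite, simple, connected graph with maximum degree
$\Delta \geq 1$, and $N[v]$ is the closed neighborhood of $v$ in $G$. Colors
are positive integers. A coloring \emph{uses at most $k$ colors} if its values
lie in $\{1,\dots,k\}$, so that skipped colors are counted too.

The following terms come from~\cite{jd}. Under a coloring $s$, an ordered pair
$(x,u)$ of adjacent vertices is \emph{nonconflicting} if $x$ is the only
vertex of $N[u]$ with color $s(x)$. For a spanning tree $T$, we call $s$ a
\emph{$T$-pseudo-schedule} if both orientations of every edge of $T$ are
nonconflicting. Equivalently:
\begin{quote}
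  whenever two distinct vertices of some $N[u]$ have the same color, neither
  of them is adjacent to $u$ in $T$.
\end{quote}

Let $T$ be rooted at $r$. Write $p(v)$ for the parent of $v \neq r$, and put
$p(r)=r$; the root still does not count as its own parent or child. The
\emph{check set} of $v$ is
\begin{equation}
  K(v) = \bigl( N[p(v)] \cup \{ p(w) : w \in N[v] \} \bigr) - \{v\}.
\end{equation}
Both algorithms rest on two immediate properties of this set.

\begin{lemma}
  \label{lem:check}
  For any rooted spanning tree of $G$:
  \begin{enumerate}
  \item[(a)] $|K(v)| \leq 2\Delta-1$ for every vertex $v$;
  \item[(b)] if $x,y \in N[u]$ are distinct and $x \notin K(y)$, then $x$ is
    not the parent of $u$ and $y$ is not a child of $u$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The set $N[p(v)]$ has at most $\Delta$ members besides $v$. It already
  contains $p(w)$ when $w$ is $v$ or a tree neighbor of $v$, and at most
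  $\Delta-1$ choices of $w$ remain.

  (b) If $x=p(u)$, then $x \in K(y)$ because $u \in N[y]$. If $p(y)=u$, then
  $x \in K(y)$ because $x \in N[u]$. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The complexity of distance-2 coloring was studied by
McCormick~\cite{mccormick}. Pseudo-schedules are developed in~\cite{jd} and in
Joseph's dissertation~\cite{joseph}, to which~\cite{jd} defers the correctness
proof of the $d$-band algorithm. Our comparisons are with the proofs
in~\cite{jd}; we know of no later simplification. The algorithm of
\S\ref{sec:2delta} is theirs, and $K(v)$ just names the vertices that it
inspects. A related problem, in which the links of a spanning tree are
scheduled rather than its nodes, is studied by Halld\'orsson et
al.~\cite{hkmt}.

Keeping the color of the first vertex of each set unique is a familiar greedy
device in conflict-free coloring; see Pach and Tardos~\cite{pt}. The parents
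in \S\ref{sec:2delta} are protected in just this way.

The decentralized algorithm applies classical ideas to the check sets. De
Bruijn and Erd\H{o}s~\cite{be} showed that $2k+1$ colors suffice when each
element names at most $k$ others from which it must differ, and our double
count is the standard proof of the finite case. Removing vertices of small
degree and coloring them in reverse is the smallest-last method~\cite{mb}, of
which Barenboim and Elkin~\cite{barenboim} gave a distributed form. We record
the order of removal by logical clocks, as in Lamport~\cite{lamport}.
Everything needed from these methods is proved below.

\section{Twice-Degree Algorithm}
\label{sec:2delta}

Given $G$ and any root $r$, the algorithm can be stated in two steps.
\begin{enumerate}
\item \emph{Search.} Start a list with $r$, and scan its vertices in list
  order. To scan $u$, append the unlisted neighbors of $u$ in any order and
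  make them the children of $u$. Call the resulting spanning tree $T$.
\item \emph{Color.} In list order, give each vertex $v$ the least color not
  yet appearing on $K(v)$.
\end{enumerate}
Step~1 is ordinary breadth-first search, so $T$ contains a shortest path of
$G$ from $r$ to every vertex~\cite[\S22.2]{clrs}.

The code in~\cite{jd} interleaves the two steps, and it does not look up
$p(w)$ when $w$ is $v$ or a tree neighbor of $v$. Neither difference affects
the output: every neighbor of $v$ is in the tree once $v$ has been scanned,
and the omitted vertices lie in $N[p(v)]$ anyway.

\subsection{Analysis}

\begin{theorem}[Joseph and DiPippo]
  \label{thm:main}
  For every root $r$, the twice-degree algorithm produces a
  $T$-pseudo-schedule of $G$ with at most $2\Delta$ colors, where $T$ is the
  tree built by its search.
\end{theorem}

\begin{proof}
  The color bound follows from Lemma~\ref{lem:check}(a).

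  Fix $u$ and read $N[u]$ in list order. The parent of $u$, if there is one,
  comes first, since $u$ is appended by its earliest neighbor. The children of
  $u$ come last, since they are the members of $N[u]$ still unlisted when $u$
  is scanned.

  Suppose that $x,y \in N[u]$ have the same color, with $x$ before $y$. Then
  $x \notin K(y)$, so by Lemma~\ref{lem:check}(b), $x$ is not the parent of
  $u$ and $y$ is not a child of $u$. Nor is $y$ the parent, because the parent
  comes first; nor is $x$ a child, because the children come last. Thus
  neither $x$ nor $y$ is adjacent to $u$ in $T$. \qed
\end{proof}

\section{Rank Algorithm}
\label{sec:rank}

Now let $T$ be an arbitrary rooted spanning tree. There may be no order that
puts parents first and children last, so we let the vertices find a different
order for themselves.

Each vertex knows its neighbors, its parent and its children. Vertices have
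distinct identifiers from a totally ordered set, and every message sent along
an edge arrives after a finite delay. No vertex needs to know $\Delta$ or its
own depth. (In~\cite{jd} a vertex knows its depth, but need only know those
neighbors that lie on adjacent levels. With the reliable synchronous
communication assumed there, one announcement by each vertex supplies the
rest.)

Put $W(v) = \{ x : v \in K(x) \}$, and call the members of $K(v) \cup W(v)$
the \emph{rivals} of $v$. Rivalry is symmetric. A vertex $x \neq v$ lies in
$W(v)$ exactly when $p(x) \in N[v]$, or $x \in N[w]$ for some $w$ with
$p(w)=v$. Hence $v$ can compute $K(v)$ and $W(v)$ after an initial exchange in
which every vertex tells its neighbors its own neighbors, parent and children.
Rivals are at distance at most two, so a message between them needs at most
one relay. Vertices relay and store messages at all times.

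Each vertex $v$ will choose an integer \emph{rank}. We say that $x$
\emph{outranks} $v$ if it has a larger rank, or the same rank and a larger
identifier. After the initial exchange, $v$ does the following.
\begin{enumerate}
\item Wait until ranks have arrived from all but at most $|K(v)|$ members of
  $W(v)$.
\item Take as rank the least positive integer exceeding all ranks received so
  far, and send it to every rival.
\item Wait for the ranks of all rivals, and then for the colors of those that
  outrank $v$.
\item Take the least color different from these colors, and send it to every
  rival.
\end{enumerate}

\subsection{Analysis}

As in~\cite{jd}, termination means that every vertex obtains a color.

\begin{theorem}
  \label{thm:term}
  In the model above, the rank algorithm terminates for every rooted spanning
  tree of $G$.
\end{theorem}

\begin{proof}
  Let $S$ be the set of vertices that wait forever in step~1. Every vertex
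  outside $S$ sends its rank, so $|W(v) \cap S| > |K(v)|$ for each $v \in S$.
  Counting the pairs $(x,v) \in S^2$ with $v \in K(x)$ in two ways gives
  \[
    \sum_{v \in S} |W(v) \cap S| = \sum_{x \in S} |K(x) \cap S|
    \leq \sum_{x \in S} |K(x)| ,
  \]
  so $S$ must be empty. All ranks are therefore delivered. A vertex then waits
  only for vertices that outrank it, so by induction from the top of this
  total order, every vertex is colored. \qed
\end{proof}

\begin{theorem}
  \label{thm:rank}
  For every rooted spanning tree $T$ of $G$, the output of the rank algorithm
  is a $T$-pseudo-schedule with at most $4\Delta-1$ colors.
\end{theorem}

\begin{proof}
  Of two rivals, the lower avoids the color of the higher. So if distinct
  $x,y \in N[u]$ have the same color, then $x \notin K(y)$ and
  $y \notin K(x)$. By Lemma~\ref{lem:check}(b), applied in both orders,
  neither is the parent or a child of $u$.

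  A vertex whose rank reached $v$ before step~2 does not outrank $v$. Hence
  $v$ is outranked by at most $|K(v)|$ members of $W(v)$, and by at most
  $2|K(v)|$ rivals in all. By Lemma~\ref{lem:check}(a), its color is at most
  $2|K(v)|+1 \leq 4\Delta-1$. \qed
\end{proof}

The bound $2d(\Delta-1)$ of \cite[Theorem~4]{jd} is stated for
$\Delta \geq 2$. Its hypotheses require $d$ to exceed the height of $T$, or to
be at least two more than the largest difference in depth across an edge of
$G$. The rank algorithm meets this bound in every such case.

\begin{corollary}
  \label{cor:band}
  For $\Delta$ and $d$ as just described, the rank algorithm uses at most
  $2d(\Delta-1)$ colors.
\end{corollary}

\begin{proof}
  Suppose $d \geq 3$. If $\Delta \geq 3$, then $4\Delta-1 \leq 6(\Delta-1)$.
  If $\Delta=2$, a vertex has at most four rivals, so at most five colors are
  used. The only other possibility is that $d=2$ and $T$ has height one. Then
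  $G$ has just $\Delta+1 \leq 4(\Delta-1)$ vertices, and no color exceeds the
  number of vertices. \qed
\end{proof}

Both guarantees are now proved. Our last result shows that the factor $4$ is
forced when the tree is prescribed, even if it is a shortest-path tree.

\begin{theorem}
  \label{thm:lower}
  For each integer $t \geq 3$ there is a graph of maximum degree
  $\Delta = t^2+t+2$, with a shortest-path tree $T$ of height three, in which
  every $T$-pseudo-schedule gives distinct colors to all
  $4t^2+t = 4\Delta-3t-8$ vertices of depth two.
\end{theorem}

\begin{proof}
  Give the root $4t+1$ children $a_i$, indexed modulo $4t+1$. Give each $a_i$
  a set $U_i$ of $t$ children, and each $v \in U_i$ a single child $v'$. This
  is $T$. To obtain the graph, also join $a_i$ to all of
  $U_{i+1},\dots,U_{i+t}$, and for each $v \in U_i$ join $v'$ to all of
  $U_{i+t+1},\dots,U_{i+2t}$. Every edge joins consecutive levels, so $T$ is a
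  shortest-path tree. The degrees at depths $0,1,2,3$ are $4t+1$, $t^2+t+1$,
  $t^2+t+2$ and $t^2+1$; the third is the largest when $t \geq 3$.

  Any two vertices of depth two can be named $v \in U_i$ and $w \in U_{i+j}$
  with $0 \leq j \leq 2t$. Then $w$ is adjacent to $a_i$ if $j \leq t$, and to
  $v'$ otherwise. Since $(v,a_i)$ and $(v,v')$ must both be nonconflicting,
  $v$ and $w$ have different colors. \qed
\end{proof}

\begin{remark}
  Take $t=3$, so that $\Delta=14$ and there are $39$ vertices of depth two.
  The value $d=3$ satisfies the hypotheses of \cite[Theorems~3 and~4]{jd}. The
  $d$-band algorithm numbers its colors from $0$ and confines depth two to the
  palette $\{2,5,8,\dots\}$. A $T$-pseudo-schedule obeying this restriction
  must contain a color of at least $116$, which counts in~\cite{jd} as at
  least $117$ colors, whereas $2d(\Delta-1)=78$. So Theorems~2--4
  of~\cite{jd} cannot all hold as stated. The count behind their upper bound
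  covers members of $K(v)$ only, although members of $W(v)$ may also be
  colored before $v$. By Corollary~\ref{cor:band}, the stated number of colors
  is nevertheless attainable once the bands are dropped.
\end{remark}

\section{Conclusion}
\label{sec:conc}

To protect a spanning tree, it is enough that each vertex differ in color from
a check set of at most $2\Delta-1$ others. In breadth-first order, parents
come first and children last in every closed neighborhood, so a greedy pass
with $2\Delta$ colors protects the search tree. For a prescribed tree, a
double count lets the vertices order themselves so that each has at most
$4\Delta-2$ colors to avoid, and no algorithm can improve the leading constant
for all trees.

\end{document}
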